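\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\flip}{\mathsf{flip}}

\title{How to Share a Language without Sharing a Word:\\
An All-or-Nothing Theorem for Multi-Agent S5}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When speakers define their words differently, which sentences still mean the same to all of them?
We study this question in the epistemic logic S5 with at least two agents, comparing meanings up to logical equivalence.
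Our main theorem says that a single contingent shared sentence yields infinitely many shared sentences that behave as independent proposition letters.
With them one can reproduce any model over finitely many letters, together with all public announcements in it.
In particular, every subalgebra with more than two elements of a free multi-agent S5 algebra contains a free algebra of infinite rank.
For Boolean definitions of finitely many words, we decide whether a contingent shared sentence exists and whether finitely many connectives generate the shared language.
For definitions that mention knowledge, and announcement-free sentences, existence is undecidable, and an invertible redefinition of one word can change the meaning of every contingent sentence.
\end{abstract}

\section{Introduction}

In the fourteenth-century \emph{Libro de buen amor}, Juan Ruiz tells how the Romans came by their laws. In outline:
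\begin{quote}
\emph{The Greeks would hand over their laws only if the Romans proved worthy in a disputation, to be held in signs. The Greeks sent a scholar, the Romans a ruffian in a doctor's gown. The scholar raised one finger, and the ruffian raised three. The scholar showed his palm, and the ruffian made a fist. The scholar was satisfied. He had said that God is one and had been told that God is three persons; he had said that all is subject to God's will and had been told that God holds the world in His power. The ruffian was satisfied too. He had been threatened with a poke in the eye and a slap, and had promised worse in return.}
\end{quote}
Starting from a Japanese tale with the same plot, Gattinger and Wang~\cite{GW} gave a logic in which proposition letters have definitions and agents may be wrong about them.
Their models show how agreement can rest on misunderstanding.
We ask what speakers in this position can still safely agree on.
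Is there any sentence that they all understand in the same way, and if so, how much can be said with such sentences?

There may be more than one expects.
Suppose that a nod means yes to Ann and no to Bob.
Then ``the answer is a nod'' has opposite meanings for them, and so does its negation.
Yet ``Carol knows whether the answer is a nod'' means exactly the same to both.
They share a sentence about knowledge although they share no contingent sentence about the facts.

This cannot happen if meanings are compared syntactically, as in~\cite{GW}, because two readings of a sentence then coincide only if the readings of all its words do.
Gattinger and Wang close their paper by naming two limitations: meaning is not connected with logical equivalence, and definitions cannot mention knowledge.
We lift both.
A \emph{dictionary} assigns a formula to each word, and a sentence is \emph{shared} by some dictionaries if its readings under them are equivalent.
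We work in S5 with $n\geq 2$ agents and finitely many words, and sentences are announcement-free unless we say otherwise.
We prove the following.
\begin{itemize}
\item \emph{All or nothing} (Theorem~\ref{thm:main}).
Either only validities and contradictions are shared, or the shared sentences contain an exact copy of epistemic logic over infinitely many letters.
The copy can be built from any one contingent shared sentence, and every model over finitely many letters can be replayed in it with all its announcements.
\item \emph{Boolean definitions} (Theorems~\ref{thm:crit} and~\ref{thm:basis}).
If anything contingent is shared, then so is a contingent sentence saying that an agent knows an answer to a question.
This case can be recognized effectively.
A second effective condition characterizes when the shared language has a finite basis of connectives.
\item \emph{Epistemic definitions} (Theorems~\ref{thm:perfect} and~\ref{thm:undec}).
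Two speakers with a single word can accept the same inferences and have the same expressive power, and yet share no contingent sentence.
Whether two given dictionaries share a contingent sentence is undecidable, even for definitions of modal depth one.
\end{itemize}

Among earlier work, Halpern and Kets~\cite{HK} model ambiguity by giving each agent her own valuation, and study the resulting logics.
Our question concerns instead the sentences on which ambiguity has no effect.
The results closest to Theorem~\ref{thm:main} are those of Halpern~\cite{Hal} and of Chagrov and Rybakov~\cite{CR}, who simulate many letters by formulas in few letters to prove complexity bounds.
Our starting point is an arbitrary contingent formula, whose truth set cannot be chosen at will.
Our simulation must also survive announcements, under which epistemic formulas do not in general behave like letters~\cite{HHI}.
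The Boolean results connect with the logics of knowing whether and knowing value~\cite{FWD,WF,Wang}, and the question of a finite basis is modelled on Kamp's~\cite{Kamp}.
We borrow the use of sparse markers and of permutive maps from symbolic dynamics~\cite{Hed,Kri}, and the use of invariant relations from Krasner~\cite{Kra}.

Section~\ref{sec:lang} fixes the setting.
Section~\ref{sec:main} states the main theorem and Section~\ref{sec:coding} proves it.
Sections~\ref{sec:bool} and~\ref{sec:epi} treat Boolean and epistemic definitions.

\section{Epistemic Logic with Dictionaries}\label{sec:lang}

\subsection{Language, Models, Semantics}

Fix agents $1,\dots,n$ with $n\geq 2$, a finite set $\Prop$ of \emph{words}, and a finite set $\Pi$ of \emph{primitives}, which play the role of the self-evident letters of~\cite{GW}.
The two sets may overlap.
We also use infinitely many further letters $x,x_1,x_2,\dots$, called \emph{variables}.

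\begin{definition}[Language and models]
\emph{Formulas} are given by
\[\phi ::= \top \mid p \mid \neg\phi \mid (\phi\wedge\phi) \mid K_i\phi,\]
where $p$ is a letter.
A \emph{sentence} is a formula over $\Prop$.
\emph{PAL-formulas} may also contain announcements $[\phi]\psi$.
A \emph{frame} is a non-empty set with an equivalence relation $\sim_i$ for each agent, whose classes are the \emph{$i$-cells}.
A \emph{model} is a frame with a valuation.
The formula $K_i\phi$ holds at $w$ if $\phi$ holds throughout the $i$-cell of $w$.
As in~\cite{Plaza}, $[\phi]\psi$ holds at $w$ if either $\phi$ fails at $w$, or $\psi$ holds at $w$ after the model is restricted to the $\phi$-worlds.
\end{definition}

We write $\Kh_i$ for $\neg K_i\neg$, and put $\Diamond\phi:=\bigvee_i\Kh_i\phi$ and $\Box\phi:=\neg\Diamond\neg\phi$.
Distances in a frame count steps by any agent, so $\Diamond^r\phi$ says that $\phi$ holds within distance $r$.
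A formula is \emph{contingent} if both it and its negation are satisfiable.

\begin{definition}[Shared sentences]
A \emph{dictionary} $\sigma$ maps each word to a formula over $\Pi$.
It is \emph{Boolean} if none of these formulas contains a $K_i$.
It acts on formulas by substitution and leaves variables unchanged.
Let $\D$ be a non-empty set of dictionaries.
A formula $\phi$ in words and variables is \emph{shared} if the formulas $\sigma\phi$ for $\sigma\in\D$ are all equivalent.
Any one of them is then its \emph{meaning}.
A shared sentence is called contingent if its meaning is.
\end{definition}

To relate this to~\cite{GW}, let each world of a model carry a dictionary.
Say that an agent knows the meaning of $\phi$ if its readings are equivalent throughout her cell.
Then it is common knowledge at $w$ that everybody knows the meaning of $\phi$ exactly when $\phi$ is shared by the dictionaries in the connected component of $w$.

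We use the decidability and finite model property of multi-agent S5~\cite{HM}, and the following standard tools~\cite{BRV}.

\paragraph{Locality.}
A \emph{bounded morphism} of frames is a map $\pi$ that sends each $i$-cell onto an $i$-cell.
Suppose $u$ and $\pi(u)$ have the same valuation for all $u$ within distance $r$ of $w$.
Then $w$ and $\pi(w)$ agree on all formulas of modal depth at most $r$.
The truth of such formulas at $w$ is also unchanged if we restrict the model to the $r$-ball around $w$.

\paragraph{Products and lines.}
Products of frames carry the componentwise relations, and their projections are bounded morphisms.
The \emph{line} on an interval of integers is the frame in which agent $1$ links $2t$ with $2t+1$, and every other agent links $2t-1$ with $2t$.
Its cells have two points, except for singletons at the ends.

\paragraph{Trees.}
The \emph{unravelling} of a frame from $w_0$ has as nodes the sequences $u=w_0i_1w_1\dots i_tw_t$ with $w_{s-1}\sim_{i_s}w_s$ and $i_s\neq i_{s+1}$.
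We allow $w_s=w_{s-1}$, and write $|u|=t$.
If $i$ is not the last agent in $u$, the \emph{$i$-children} of $u$ are the nodes $uiw$, and there is at least one.
The $i$-cells consist of such a node $u$ together with its $i$-children.
Taking the last world is a bounded morphism.
The incidence graph of nodes and cells is a tree.
Hence a walk that moves to a different node at each step, and never uses the same agent twice in a row, visits no node twice.

\subsection{Examples}

\begin{example}[Sharing nothing]
Let $p$ be the only word, read as $q$ by one speaker and as $r$ by another, as in the consensus example of~\cite{GW}.
The primitives $q$ and $r$ can be valued independently.
So a shared sentence has the same truth value under every valuation of $p$ as under the one making $p$ false everywhere.
By locality, this is its value in a one-point model.
No contingent sentence is shared.
\end{example}

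\begin{example}[The nod]\label{ex:nod}
Let $p$ be the only word, read as $r$ by one speaker and as $\neg r$ by the other.
No contingent Boolean sentence is shared, but $K_ip\vee K_i\neg p$ is.
\end{example}

\begin{example}[Swapped words]\label{ex:swap}
Let one speaker read $p$ and $q$ as themselves, while the other exchanges them.
They share $p\wedge q$ and $p\vee q$.
For every $t$ they also share
\[\big(p\wedge\neg q\wedge\Diamond^t(q\wedge\neg p)\big)\vee\big(q\wedge\neg p\wedge\Diamond^t(p\wedge\neg q)\big).\]
\end{example}

\begin{example}[A cautious speaker]
Let one speaker read $p$ as $p$ and the other as $K_1p$.
Then $p$ is not shared, but $K_1p$ is.
\end{example}

\section{All or Nothing}\label{sec:main}

Shared sentences are closed under the Boolean connectives and the $K_i$.
Our main result says that this closure alone turns one contingent sentence into a whole language.

\begin{theorem}[All or nothing]\label{thm:main}
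In S5 with $n\geq2$ agents, suppose that the dictionaries in $\D$ share a contingent sentence $\phi$.
Then there are shared sentences $\psi_1,\psi_2,\dots$, built from $\phi$ by Boolean connectives and the $K_i$, whose meanings $\beta_1,\beta_2,\dots$ have the following properties for every $m$.
\begin{enumerate}[(i)]
\item A formula $\chi(x_1,\dots,x_m)$ is valid iff $\chi(\beta_1,\dots,\beta_m)$ is valid.
\item For every model $N$ over $x_1,\dots,x_m$ there are a model $M$ over $\Pi$, finite if $N$ is, and a surjection $\pi\colon M\to N$ such that for all worlds $u$ and all PAL-formulas $\chi(x_1,\dots,x_m)$,
\[M,u\vDash\chi(\beta_1,\dots,\beta_m)\iff N,\pi(u)\vDash\chi .\]
\end{enumerate}
The $\psi_j$ can be computed from $\phi$ and any one dictionary in $\D$.
\end{theorem}

In (ii) the $\beta_j$ are epistemic formulas and are evaluated afresh after each announcement.
Nevertheless they behave in $M$ as the letters do in $N$.
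Thus the speakers of Example~\ref{ex:nod} can stage the whole muddy children puzzle, in a suitable model, without using one sentence that they understand differently.
The theorem does not give them a way to state the original fact $r$.

Taking $\D$ to consist of the identity gives two consequences that do not mention dictionaries.

\begin{corollary}
Let $n\geq2$.
Every subalgebra with more than two elements of a free $\mathrm{S5}_n$ algebra contains a free $\mathrm{S5}_n$ algebra of countably infinite rank.
For each contingent formula $\alpha$, it is PSPACE-complete to decide, given $\chi(x)$, whether $\chi(\alpha)$ is valid.
\end{corollary}
\begin{proof}
The first claim restates (i).
Validity in $\mathrm{S5}_n$ is in PSPACE~\cite{HM}, and for $n\geq2$ it is PSPACE-hard already for formulas in one letter~\cite{Hal}.
By (i) with $m=1$, substituting a fixed formula for that letter is a reduction to our problem.
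\end{proof}

Neither assumption of Theorem~\ref{thm:main} can simply be dropped.
With one agent, there are only finitely many formulas over $\Pi$ up to equivalence.
Over arbitrary Kripke frames, the dictionaries $p\mapsto p$ and $p\mapsto\top$ share the contingent sentence $K_1\bot$.
But all their shared meanings are letter-free, so none of them distinguishes two worlds without successors, and (i) fails.

\section{Coding}\label{sec:coding}

\begin{definition}
A \emph{cover} of a model $N$ is a model $M$ with a surjective bounded morphism $\pi$ from its frame to that of $N$.
For a non-empty set $X$ of worlds of $N$, let $M_X$ be the restriction of $M$ to $\pi^{-1}(X)$.
A formula $\beta$ \emph{tracks} a letter $x$ if, for all such $X$ and all $u\in M_X$, we have $M_X,u\vDash\beta$ iff $x$ is true at $\pi(u)$.
\end{definition}

The theorem rests on the following lemma.

\begin{lemma}[Coding Lemma]\label{lem:coding}
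Given a contingent formula $\alpha$ and $m\geq1$, one can compute formulas $\gamma_1(x),\dots,\gamma_m(x)$ with the following property.
Every model $N$ over $x_1,\dots,x_m$ has a cover, finite if $N$ is, in which $\gamma_t(\alpha)$ tracks $x_t$ for each $t$.
\end{lemma}

The difficulty is that we can only control $\alpha$ in regions that lie far apart, while every world of the cover must display $m$ prescribed bits.
This includes the worlds that we add in order to write the code.
We therefore make several kinds of markers from $\alpha$, and let each world read its bits from the parities of its distances to them.
The distances are kept in counters.
One counter can be moved as we please while another repairs the parities, and an invariant keeps markers of different kinds apart.

We begin with the markers.
Call the valuation that makes all letters false \emph{blank}.
Replacing $\alpha$ by $\neg\alpha$ if necessary, we may assume that $\alpha$ is false in the blank one-point model.
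Find a finite connected model $B$ with a world $y^*$ that satisfies $\alpha$.
Let $\Delta$ be the diameter of $B$ and $d$ the modal depth of $\alpha$.
Put
\[r:=d+\Delta,\qquad k:=8(2^m-1),\qquad s_j:=(2r+1)j,\qquad s:=s_k+r,\]
\[\theta:=\Diamond^{\Delta}\alpha,\qquad \nu_j:=\Box^{s_j-d}\theta\quad(1\leq j\leq k+1),\qquad \mu_j:=\nu_j\wedge\neg\Diamond^{s}\nu_{j+1}\quad(1\leq j\leq k).\]
Let $R$ be the largest modal depth of the $\mu_j$, let $L:=10(s+R+\Delta+1)$, and let $P$ be the line on $\{-L,\dots,L\}$.

\begin{definition}
For $1\leq j\leq k$, the model $G_j$ has the frame $B\times P$.
A world $(y,z)$ has the valuation of $y$ if $z\geq L-s_j$, and is blank otherwise.
We call $z$ its \emph{level}.
Let $\delta_j(y,z)$ be the distance in $G_j$ from $(y,z)$ to the nearest $\mu_j$-world.
\end{definition}

\begin{lemma}[Markers]\label{lem:markers}
For $1\leq j\leq k$ we have:
\begin{enumerate}[(i)]
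\item $\mu_j$ is false in the blank one-point model, and everywhere in $G_l$ for $l\neq j$.
\item In $G_j$, the formula $\mu_j$ is true at level $L$ and false at all levels below $L-s$. In particular, $\delta_j\leq\Delta+2L$.
\item There is a number $t_j$ such that $\delta_j(y,z)=t_j-z$ whenever $z\leq L-s-2\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\nu_j$ implies $\theta$, which is false in the blank one-point model.
Now work in $G_l$.
If $z\geq L-s_l+d$, then $(y^*,z)$ satisfies $\alpha$, by locality for the projection to $B$.
So $\theta$ holds at all worlds of such a level.
If $z<L-s_l-r$, then the $r$-ball around $(y,z)$ is blank, so $\theta$ fails there.
In particular, every $\nu_j$ fails below level $L-s$.

If $j\leq l$, all worlds within distance $s_j-d$ of level $L$ satisfy $\theta$, so $\nu_j$ holds at level $L$.
If $j>l$, then $s_j-d>s_l+r$.
Hence every world is within distance $s_j-d$ of a level below $L-s_l-r$, and $\nu_j$ holds nowhere.
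It follows that $\mu_l$ holds at level $L$ and that $\mu_j$ holds nowhere for $j>l$.
For $j<l$, every $\nu_j$-world is within $s$ steps of level $L$, where $\nu_{j+1}$ holds, so again $\mu_j$ holds nowhere.
This proves (i) and (ii).

For (iii), choose a $\mu_j$-world $(y',t_j)$ of least level in $G_j$.
Then $t_j\geq L-s$, and clearly $\delta_j(y,z)\geq t_j-z$.
Of any two consecutive upward steps in $P$, one belongs to agent $1$ and the other is available to all remaining agents.
During these two steps we can therefore make any one step in $B$, and otherwise stay where we are in $B$.
As $t_j-z\geq2\Delta$, we can walk from $y$ to $y'$ while climbing from $z$ to $t_j$.
\end{proof}

Next come the counters.
The \emph{inner point} of a cell of $P$ is its point of least absolute value, and that absolute value is the \emph{height} of the cell.

\begin{definition}
A vector $h\in\mathbb N^k$ is \emph{light} if
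\[S(h):=\sum_l h_l\leq L+3\qquad\text{and}\qquad U(h):=\sum_l\max(h_l-1,0)\leq L .\]
Let $Z$ be the subframe of $P^k$ consisting of those $\bar z$ such that, for each agent $i$, the heights of the $i$-cells of $z_1,\dots,z_k$ form a light vector.
Let $c_1,\dots,c_k$ list the non-zero vectors of $\mathbb F_2^m$, each of them eight times.
For $y\in B$ and $\bar z\in P^k$, put
\[o(y,\bar z):=\sum_{l}\delta_l(y,z_l)\,c_l\ \in\ \mathbb F_2^m .\]
\end{definition}

The zero vector lies in $Z$.
The absolute value of a point exceeds the height of its cell by at most one, so
\begin{equation}\label{eq:apart}
|z_j|+|z_l|\leq L+5\qquad\text{for }\bar z\in Z\text{ and }j\neq l .
\end{equation}

\begin{lemma}[Steering]\label{lem:steer}
Let $\bar z\in Z$, $j\leq k$ and $z\sim_i z_j$.
For all $y'\in B$ and $v\in\mathbb F_2^m$ there is $\bar z'\in Z$ with $\bar z'\sim_i\bar z$, $z'_j=z$ and $o(y',\bar z')=v$.
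\end{lemma}
\begin{proof}
Let $h$ be the vector of heights of the $i$-cells of $\bar z$.
Put $z'_j:=z$, and for $l\neq j$ let $z'_l$ be the inner point of the $i$-cell of $z_l$.
Suppose $c:=v-o(y',\bar z')$ is not zero.
There are at least seven indices $l\neq j$ with $c_l=c$.
Choose one for which $h_l$ is least, and call it the \emph{spare}.
Then $h_l+1\leq(L+3)/7+1\leq L-s-2\Delta$.
So the cell of the spare has two points, and Lemma~\ref{lem:markers}(iii) applies to both.
Move $z'_l$ to the other point.
This changes $\delta_l$ by one and hence adds $c$ to $o$.
In either case we now have $o(y',\bar z')=v$.

It remains to show that $\bar z'\in Z$.
The line has only two partitions into cells.
For that of agent $i$, the height vector of $\bar z'$ is still $h$.
Let $h'$ be its height vector for the other partition.
If $l$ is $j$ or the spare, then $h'_l\leq\min(h_l+1,L)$.
For every other $l$ we chose the inner point, so $h'_l=\max(h_l-1,0)$.

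If $h$ has at least seven positive entries, then at least five entries decrease and at most two increase.
Hence $U(h')\leq S(h')\leq S(h)-3\leq L$.

Otherwise the spare, if there is one, has $h_l=0$ and $h'_l\leq1$.
Let $u$ be the number of indices $l\neq j$ with $h_l\geq2$.
If $u=0$, then $U(h')\leq L$ and $S(h')\leq L+1$.
If $u\geq1$, then $U(h')\leq U(h)+1-u\leq L$.
Moreover $h'$ has at most $u+2$ positive entries, so $S(h')\leq U(h')+u+2\leq U(h)+3\leq L+3$.
Thus $h'$ is light.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coding}]
Regard the valuation of a world $w$ of $N$ as a vector $v_w\in\mathbb F_2^m$.
The frame of $M$ is the subframe
\[\{(w,y,\bar z)\in N\times B\times Z\mid o(y,\bar z)=v_w\}\]
of the product.
The world $(w,y,\bar z)$ has the valuation of $y$ if $z_l\geq L-s_l$ for some $l$, and is blank otherwise.

Define $\pi(w,y,\bar z):=w$ and $\pi_j(w,y,\bar z):=(y,z_j)$.
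Given a world $(w,y,\bar z)$ of $M$, any $w'\sim_i w$ and any $(y',z)\sim_i(y,z_j)$, Lemma~\ref{lem:steer} with $v=v_{w'}$ yields an $i$-neighbour in $M$ that projects to both $w'$ and $(y',z)$.
So $\pi\colon M\to N$ and $\pi_j\colon M\to G_j$ are bounded morphisms of frames.
Applying the same lemma to the zero vector shows that $\pi$ is surjective.

We claim that for every world $u=(w,y,\bar z)$ and every $l$,
\begin{equation}\label{eq:markers}
M,u\vDash\mu_l\iff G_l,\pi_l(u)\vDash\mu_l .
\end{equation}
Suppose first that $z_j\geq L-s-R$ for some $j$.
Throughout the $R$-ball around $u$, the $j$th counter is at least $L-s-2R$.
By~\eqref{eq:apart}, all other counters there are at most $s+2R+5<L-s$.
Hence $\pi_j$ preserves valuations on this ball, and $u$ agrees with $\pi_j(u)$ on all the $\mu_l$.
This gives~\eqref{eq:markers} for $l=j$.
For $l\neq j$, the left side is false by Lemma~\ref{lem:markers}(i) and the right side by Lemma~\ref{lem:markers}(ii).
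If there is no such $j$, then the $R$-ball around $u$ is blank, and both sides are false by the same two clauses.

Since $\pi_l$ is a bounded morphism, \eqref{eq:markers} extends to all formulas $\Diamond^t\mu_l$.
Therefore
\[\mathsf{odd}_l:=\bigvee_{t\text{ odd},\ t\leq\Delta+2L}\big(\Diamond^t\mu_l\wedge\neg\Diamond^{t-1}\mu_l\big)\]
holds at $(w,y,\bar z)$ iff $\delta_l(y,z_l)$ is odd.
Let $\gamma_t(\alpha)$ be the exclusive disjunction of those $\mathsf{odd}_l$ for which the $t$th entry of $c_l$ is $1$.
This formula is built from $\alpha$ and does not depend on $N$.
It holds at $(w,y,\bar z)$ iff the $t$th entry of $o(y,\bar z)=v_w$ is $1$, that is, iff $x_t$ is true at $w$.

Finally, $M_X$ is precisely the model that our construction assigns to the restriction $N|X$.
So the same equivalence holds in every $M_X$, and $\gamma_t(\alpha)$ tracks $x_t$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
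If $\beta_t$ tracks $x_t$ for all $t\leq m$, then for all PAL-formulas $\chi(x_1,\dots,x_m)$, all non-empty $X$ and all $u\in M_X$,
\[M_X,u\vDash\chi(\beta_1,\dots,\beta_m)\iff N|X,\pi(u)\vDash\chi .\]
\end{lemma}
\begin{proof}
We use induction on $\chi$, for all $X$ at once.
For $K_i$, note that $\pi$ restricts to a bounded morphism from $M_X$ onto $N|X$.
For an announcement of $\chi'$, let $Y$ be the truth set of $\chi'$ in $N|X$.
By the induction hypothesis, $\chi'(\beta_1,\dots,\beta_m)$ has the truth set $\pi^{-1}(Y)$ in $M_X$.
So either both announcements fail at the given worlds, or they lead to $M_Y$ and $N|Y$, where the induction hypothesis applies again.
\end{proof}

In particular, tracking composes.
If $\bar\beta$ tracks $\bar x$ in a cover $M\to N$, and $\chi(\bar x)$ tracks $x'$ in a cover $N\to N'$, then $\chi(\bar\beta)$ tracks $x'$ in the composite cover.
This lets us find one sequence that works for all $m$.

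\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha$ be the meaning of $\phi$.
Lemma~\ref{lem:coding} for $\alpha$ and $m=1$ gives a formula $\gamma(x)$.
The same lemma for a single letter and $m=2$ gives formulas $f(x)$ and $g(x)$.
Put
\[\psi_j:=f(g^{j-1}(\gamma(\phi))).\]
These sentences are shared, with meanings $\beta_j=f(g^{j-1}(\gamma(\alpha)))$.

Given $N$, take new variables $x'_0,\dots,x'_m$ and make $x'_m$ false everywhere.
For $j=m,\dots,1$ in turn, pass to a cover in which $f(x'_{j-1})$ tracks $x_j$ and $g(x'_{j-1})$ tracks $x'_j$.
At each step pull back the valuations of $x_1,\dots,x_{j-1}$, so that these letters track themselves.
Last, pass to a cover in which $\gamma(\alpha)$ tracks $x'_0$.
In the composite cover, $\beta_j$ tracks $x_j$ for all $j\leq m$, so Lemma~\ref{lem:truth} gives (ii).
In (i), one direction is uniform substitution and the other follows from (ii).
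\end{proof}

\section{Boolean Definitions}\label{sec:bool}

Now let $\D$ be a finite set of Boolean dictionaries, the kind of definition used in~\cite{GW}.
Let $V$ be the set of valuations of the words, and identify each $v\in V$ with its conjunction of literals.
A model over $\Prop$ is then a frame with a \emph{labelling} $\lambda$ of its worlds by elements of $V$.
Each dictionary $\sigma$ determines a map $f_\sigma$ from valuations of the primitives to $V$.

\begin{definition}[Translations]
For $\sigma,\tau\in\D$, let $\rho_{\sigma\tau}$ be the set of pairs $(f_\sigma(e),f_\tau(e))$, where $e$ ranges over the valuations of $\Pi$.
A \emph{translation} is a relation on $V$ that is contained in the identity or in a composite of finitely many relations $\rho_{\sigma\tau}$.
We write $\Sigma$ for the set of translations.
Two labellings $\lambda,\lambda'$ of one frame are \emph{related by} $\rho$ if $(\lambda(w),\lambda'(w))\in\rho$ for all $w$.
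\end{definition}

The set $\Sigma$ is finite and computable from $\D$.
It is closed under subsets, converses and relational composition, which we write as $\rho;\rho'$.

\begin{lemma}\label{lem:inv}
A formula in words and variables is shared iff, on every frame and for every valuation of the variables, it has the same truth set under any two labellings related by a translation.
\end{lemma}
\begin{proof}
Two labellings are related by $\rho_{\sigma\tau}$ iff they arise by applying $f_\sigma$ and $f_\tau$ to a single valuation of the primitives on the frame.
So being shared is invariance under all the $\rho_{\sigma\tau}$.
Invariance passes to composites, because intermediate labellings can be chosen world by world.
\end{proof}

Fix $\sigma_0\in\D$ and let $V_0$ be the range of $f_{\sigma_0}$.
Two shared sentences have equivalent meanings iff they agree on all models labelled in $V_0$.

\begin{theorem}\label{thm:crit}
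For Boolean dictionaries the following are equivalent, and hence decidable.
\begin{enumerate}[(i)]
\item Some contingent sentence is shared.
\item Some contingent sentence $K_1P_1\vee\dots\vee K_1P_t$ with Boolean $P_1,\dots,P_t$ is shared.
\item $V_0\times V_0$ is not a translation.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).
Fix $v_0\in V_0$.
If (iii) fails, every labelling in $V_0$ is related by a translation to the constant labelling $v_0$.
A shared sentence then always takes the value that it has in the one-point model labelled $v_0$, so (i) fails.

Assume (iii).
Call $A\subseteq V$ \emph{collapsible} if $A\times\{v_0\}\in\Sigma$, and put
\[\phi:=\bigvee_{A\text{ collapsible}}K_1\bigvee_{v\in A}v .\]
Subsets of collapsible sets are collapsible, so $\phi$ says that the labels in the current $1$-cell form a collapsible set.
Let $A$ and $A'$ be the label sets of a cell under labellings related by $\rho\in\Sigma$.
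Then $A'\times\{v_0\}\subseteq\rho^{-1};(A\times\{v_0\})$, so $A'$ is collapsible if $A$ is.
By symmetry and Lemma~\ref{lem:inv}, $\phi$ is shared.
It is true in the one-point model labelled $v_0$.
On the other hand $V_0$ is not collapsible, since composing $V_0\times\{v_0\}$ with its converse gives $V_0\times V_0$.
So $\phi$ is false in a cell whose label set is $V_0$.
\end{proof}

The sentence in (ii) says that agent $1$ knows an answer to the question with possible answers $P_1,\dots,P_t$, in the sense of~\cite{CiR}.
So whenever speakers with Boolean definitions have any contingent sentence in common, they have one of the knowing-wh kind.
We next ask whether finitely many operators of any kind suffice for everything they have in common.

\begin{definition}
A \emph{connective} is a shared formula $c(x_1,\dots,x_t)$ in words and variables, where $t\geq0$.
A set of connectives \emph{generates} the sentences obtained from $\top$ by applying its members and the Boolean operations.
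It is a \emph{basis} if every shared sentence has the same meaning as a generated one.
Let $\Sigma_0$ be the set of translations contained in $V_0\times V_0$.
\end{definition}

\begin{theorem}\label{thm:basis}
For Boolean dictionaries, the shared language has a finite basis iff the following decidable condition holds:
\begin{equation}\label{eq:glue}
\text{if }\rho_1,\rho_2\in\Sigma_0\text{ and }\rho_1\cap\rho_2\neq\emptyset,\text{ then }\rho_1\cup\rho_2\in\Sigma_0 .
\end{equation}
If it fails, no finite set of connectives suffices even together with public announcements.
\end{theorem}

Condition~\eqref{eq:glue} says that a single pair of corresponding valuations determines the maximal member of $\Sigma_0$ to which it belongs.

\begin{proof}
\emph{Suppose that~\eqref{eq:glue} holds.}
Call $(a,b),(a',b')\in V^2$ \emph{conjugate} if $\{(a,a'),(b,b')\}\in\Sigma$.
This is an equivalence relation.
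For each class $O$ and each agent $i$, put
\[\langle i,O\rangle x:=\bigvee_{(a,b)\in O}\big(a\wedge\Kh_i(b\wedge x)\big).\]
By Lemma~\ref{lem:inv} these finitely many formulas are connectives.
Let $\Lambda$ be the set of sentences they generate.
Suppose that a shared sentence $\phi$ has the meaning of no member of $\Lambda$.
As $\Lambda$ is closed under the Boolean operations, compactness gives pointed models $(M,w)$ and $(M',w')$, with labellings $\lambda,\lambda'$ in $V_0$, that agree on $\Lambda$ but not on $\phi$.
We may take both to be $\omega$-saturated.
For $u\in M$ and $u'\in M'$, write $e(u,u'):=(\lambda(u),\lambda'(u'))$, and write $u\approx u'$ if they agree on $\Lambda$.

We claim that if $u\approx u'$ and $u\sim_i v$, then there is $v'\sim_i u'$ with $v\approx v'$ and $\{e(u,u'),e(v,v')\}\in\Sigma_0$.
Let $O$ be the class of $(\lambda(u),\lambda(v))$.
For every $\psi\in\Lambda$ true at $v$, the sentence $\langle i,O\rangle\psi$ holds at $u$ and hence at $u'$.
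So $u'$ has an $i$-neighbour that satisfies $\psi$ and has a label $b$ with $(\lambda'(u'),b)\in O$.
By saturation, one neighbour does this for all such $\psi$, which proves the claim.
The same holds with the two models exchanged.

The claim shows in particular that $\{e(w,w')\}\in\Sigma_0$.
Let $\rho$ be a maximal member of $\Sigma_0$ containing this pair.
By~\eqref{eq:glue}, every member of $\Sigma_0$ that meets $\rho$ is contained in $\rho$.
Consider the subframe
\[\{(u,u')\in M\times M'\mid u\approx u'\text{ and }e(u,u')\in\rho\}.\]
By the claim, both of its projections are bounded morphisms.
The labellings pulled back along them are related by $\rho$.
Hence $w$ and $w'$ agree on $\phi$, a contradiction.

\emph{Suppose that~\eqref{eq:glue} fails} for $\rho_1,\rho_2$, and take $e\in\rho_1\cap\rho_2$.
Let a finite set of connectives be given, all of modal depth at most $r$.
List the pairs of $\rho_1$, then $2r$ copies of $e$, then the pairs of $\rho_2$.
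Write this list as $(\lambda(z),\lambda'(z))$ for $z=0,\dots,\ell$.
This defines two labellings in $V_0$ of the line on $\{0,\dots,\ell\}$.

On any $2r+1$ consecutive points, $\lambda$ and $\lambda'$ are related by $\rho_1$ or by $\rho_2$.
It follows by induction that each generated sentence has the same truth set under $\lambda$ and $\lambda'$, in every restriction of the line.
For a connective, apply Lemma~\ref{lem:inv} to the $r$-ball around the given point, with the truth sets of the arguments as values of the variables.
The induction also covers announcements, because they lead to the same restriction under both labellings.

It remains to separate the two models by a shared sentence.
For $\rho\in\Sigma$, consider the $\ell$-round bisimulation game between the point $0$ of the $\lambda$-labelled line and an arbitrary pointed model, modified so that Duplicator must keep the pair of current labels in $\rho$.
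The usual recursion gives a sentence $\chi_\rho$ of depth $\ell$ which says that Duplicator wins.
If the second model is relabelled along a translation $\rho'$, a winning strategy for $\rho$ becomes one for $\rho;\rho'$.
So $\phi:=\bigvee_{\rho\in\Sigma}\chi_\rho$ is shared.
It holds at $0$ under $\lambda$, by the identity translation.

Suppose it also holds at $0$ under $\lambda'$, with Duplicator winning for $\rho$.
We may take $\rho$ maximal in $\Sigma$.
Then $\rho;\rho^{-1};\rho=\rho$, so $\rho$ is a union of rectangles $A_c\times A'_c$ in which the $A_c$ are pairwise disjoint and so are the $A'_c$.
Give $z$ the colour $c$ in the first model if $\lambda(z)\in A_c$, and in the second if $\lambda'(z)\in A'_c$.
Give the remaining points of the two models two different extra colours.
Our game is now the ordinary bisimulation game for these colourings.

If the two copies of $z<\ell$ are $(t+1)$-bisimilar, then the two copies of $z+1$ are $t$-bisimilar.
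Indeed, the cell $\{z,z+1\}$ realizes the same set of $t$-types in both models, and $z$ has the same $t$-type in both.
By induction the two colourings are equal.
Hence $\rho_1\cup\rho_2\subseteq\rho$, contrary to the choice of $\rho_1$ and $\rho_2$.
\end{proof}

\begin{example}
In Example~\ref{ex:nod} the maximal translations are the identity and negation, which are disjoint.
So there is a finite basis.
It consists of the connectives ``$i$ considers possible an $x$-world with the same value of $p$'' and ``\dots with the opposite value of $p$''.
In Example~\ref{ex:swap} the identity and the swap meet at the valuation $p\wedge q$.
Their union is not a function, so it is not a translation, and there is no finite basis.
\end{example}

\begin{example}[Knowing whether and knowing value]
Let the valuations in $V_0$ name the $t$ possible values of a quantity, and let the dictionaries assign these names in all $t!$ ways.
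The shared sentences are those that do not depend on which value has which name, such as ``$i$ knows the value''.
The maximal members of $\Sigma_0$ are the permutations of $V_0$, and they are pairwise disjoint iff $t\leq2$.
So finitely many connectives express all such sentences when there are two values, but no finite set does when there are three or more.
\end{example}

\section{Epistemic Definitions}\label{sec:epi}

In this section $\Pi=\Prop$ and $\D=\{\id,\tau\}$, so a sentence $\phi$ is shared iff it is equivalent to $\tau\phi$.
On each frame, $\tau$ induces a map $F$ on valuations, which gives each word $p$ the truth set of $\tau(p)$.
The formula $\tau\phi$ holds at a world under $\lambda$ iff $\phi$ holds there under $F(\lambda)$.
Thus the shared sentences are those whose truth is never changed by $F$.

Call $\tau$ \emph{invertible} if some dictionary induces the inverse of $F$ on every frame.
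Then $\tau\phi$ is valid iff $\phi$ is, and every sentence is equivalent to one of the form $\tau\phi$.
The two speakers accept the same inferences, and each can say whatever the other can.
If such a $\tau$ is Boolean, it permutes the valuations, so ``agent $1$ knows the truth value of every word'' is shared.
With epistemic definitions the misunderstanding can be total.

\begin{theorem}\label{thm:perfect}
Let $p$ be the only word and let $n\geq2$. Put
\[\flip_i(p):=K_ip\vee(\neg p\wedge\Kh_ip),\qquad \tau(p):=\flip_n(\cdots\flip_1(p)\cdots).\]
Then $\tau$ is invertible, and no contingent announcement-free sentence is shared by $\id$ and $\tau$.
\end{theorem}
\begin{proof}
The map $F_i$ induced by $\flip_i$ leaves an $i$-cell unchanged if $p$ is constant on it, and inverts all its values otherwise.
So $F_i$ is an involution, and the same formulas in reverse order induce the inverse of $F=F_n\circ\dots\circ F_1$.
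The rest of the proof adapts the familiar argument that permutive cellular automata are mixing.

Let $\phi$ be contingent, of depth $k$.
Unravel the product of a model of $\phi$ and a model of $\neg\phi$.
This gives one tree with valuations $\lambda^+$ and $\lambda^-$ that make $\phi$ true and false at the root, respectively.
Let $m>2k$ be a multiple of $n$, and put $i_t:=1+(t\bmod n)$.
A \emph{history} is a sequence of valuations $\lambda_0,\dots,\lambda_m$ with $\lambda_{t+1}=F_{i_t}(\lambda_t)$.
Let $(\lambda^+_t)$ be the history that starts with $\lambda^+$, and $(\lambda^-_t)$ the one that ends with $\lambda^-$.
Call a node $u$ \emph{early} at time $t$ if $|u|+t\leq k$, and \emph{late} if $|u|+m-t\leq k$.
No node is both at the same time.

We construct a history that follows $\lambda^+_t$ at early nodes and $\lambda^-_t$ at late nodes.
At the root, use the prescribed values and choose the others arbitrarily.
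Now consider a cell consisting of a node $u$, whose values at all times have been chosen, and its $i$-children.
We must make this cell obey $F_i$ at each step from $t$ to $t+1$ with $i_t=i$.
Since $n\geq2$, the pairs $\{t,t+1\}$ for these steps are disjoint, so we can treat them separately.
\begin{itemize}
\item If the children are early at $t$, let them follow $(\lambda^+_t)$ at both times. They are late at neither time. As $u$ is early at both times, the whole cell follows that history, and the step is correct.
\item If the children are late at $t+1$, do the same with $(\lambda^-_t)$.
\item Otherwise nothing is prescribed for them at either time. Give every child the value $\lambda_{t+1}(u)$ at time $t$ and the value $\lambda_t(u)$ at time $t+1$. If these two values are equal, the cell is constant and unchanged. If they differ, the cell is not constant and all its values are inverted.
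\end{itemize}
At all remaining times, give the children their prescribed values, or arbitrary ones.
Proceeding outwards from the root, we treat every cell once and obtain a history.

Within distance $k$ of the root, $\lambda_0$ agrees with $\lambda^+$ and $\lambda_m$ agrees with $\lambda^-$.
So $\phi$ is true at the root under $\lambda_0$ and false under $\lambda_m=F^{m/n}(\lambda_0)$.
It is therefore not shared.
\end{proof}

Finally, we show that Theorem~\ref{thm:crit} has no counterpart for epistemic definitions.
We use the following result of Kari~\cite{Kari}.
Let $A$ be a finite set with a distinguished element $0$, and let $f\colon A^2\to A$ satisfy $f(0,c)=f(c,0)=0$ for all $c$.
Put
\[f^0(c_0):=c_0,\qquad f^{t+1}(c_0,\dots,c_{t+1}):=f\big(f^t(c_0,\dots,c_t),f^t(c_1,\dots,c_{t+1})\big),\]
and call $f$ \emph{nilpotent} if some $f^t$ is constantly $0$.
It is undecidable whether a given such $f$ is nilpotent.

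\begin{theorem}\label{thm:undec}
Fix $n\geq2$.
Given a finite set of words and a dictionary $\tau$ of modal depth at most one, it is undecidable whether $\id$ and $\tau$ share a contingent announcement-free sentence.
\end{theorem}
\begin{proof}
Let $f$ be as above.
A \emph{status} consists of a \emph{symbol} in $A\setminus\{0\}$, a \emph{side} in $\{1,2\}$, and a \emph{flag} that is set or not.
The words are one letter for each status and one further letter $p$.
A world is \emph{live} if exactly one status letter is true at it, and \emph{idle} if none is.
The \emph{targets} of a live world of side $i$ are the live worlds of the other side in its $i$-cell.
Define $F$ as follows.
\begin{itemize}
\item Suppose a world is live with symbol $c$, it has a target, all its targets have the same symbol $c'$, and $f(c,c')\neq0$. Then it stays live with the same side and flag, and its symbol becomes $f(c,c')$. Every other world becomes idle.
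\item The value of $p$ is inverted exactly at the worlds that are live and flagged before the step.
\end{itemize}
These rules are expressed by a dictionary $\tau$ of depth one, computable from $f$.
We call the valuation after $t$ applications of $F$ \emph{time $t$}.

Suppose that $w_0$ is live at time $t$.
For $j<t$, successively choose a target $w_{j+1}$ of $w_j$ at time $t-j-1$.
A world that is live was live with the same side at all earlier times.
So $w_{j+1}$ was a target of $w_j$ at all earlier times too, and its symbol was always the one used to update $w_j$.
Hence the symbol of $w_0$ at time $t$ is $f^t(c_0,\dots,c_t)$, where $c_j$ is the initial symbol of $w_j$.
Moreover, the walk $w_0,\dots,w_t$ alternates between agents $1$ and $2$, and consecutive worlds are distinct because their sides differ.

\emph{Suppose that $f^t$ is constantly $0$.}
Then in every model no world is live at time $t$, so $p$ does not change afterwards.
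Thus $\tau^t(p)$ is shared.
It is contingent, since it agrees with $p$ in models where all worlds are idle.

\emph{Suppose that $f$ is not nilpotent.}
Let $\phi$ be shared, of depth $k$.
Unravel any finite pointed model.
We change the valuation on this tree in several stages, none of which affects the truth of $\phi$ at the root.

First make all nodes with $|u|>k$ idle.
Only finitely many nodes are now live, and the walks described above visit no node twice.
So finitely many applications of $F$ make all nodes idle.

Next we show that, when all nodes are idle, we may invert $p$ at any single node $u_0$.
Choose nodes $u_1,\dots,u_{k+1}$ and agents $i_0,\dots,i_{k+1}$ alternating between $1$ and $2$ such that $u_{j+1}$ is an $i_j$-child of $u_j$.
Choose $c_0,\dots,c_{k+1}$ with $f^{k+1}(c_0,\dots,c_{k+1})\neq0$.
Then $f^t(c_j,\dots,c_{j+t})\neq0$ whenever $j+t\leq k+1$.
In the \emph{long} valuation, make each $u_j$ live with symbol $c_j$ and side $i_j$, and flag only $u_0$.
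The \emph{short} valuation is the same, except that $u_{k+1}$ remains idle.
As $|u_{k+1}|>k$, the two agree on $\phi$ at the root.

The only possible target of $u_j$ is $u_{j+1}$, and $u_{k+1}$ has none.
So $u_0$ is live exactly at times $0,\dots,k+1$ in the long valuation, and exactly at times $0,\dots,k$ in the short one.
In both, all nodes eventually become idle.
The value of $p$ at $u_0$ has then been inverted $k+2$ and $k+1$ times, respectively, and its other values are unchanged.
One result is the valuation we started from, and the other differs from it just by $p$ at $u_0$.
Since $F$ preserves $\phi$, they agree on $\phi$ at the root.

By finitely many such inversions we make $p$ false within distance $k$ of the root.
By locality, $\phi$ now has the value it has in the one-point model where all words are false.
So it has that value in all finite pointed models, and it is not contingent.
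\end{proof}

For each depth one can list the finitely many sentences up to equivalence and test them.
So the least depth of a contingent shared sentence, when there is one, has no bound computable from $\tau$.
For Boolean definitions it is at most one.

\section{Conclusion and Future Work}

In multi-agent S5, speakers with different dictionaries either share no contingent sentence or share a full copy of epistemic logic.
For Boolean definitions the two cases are separated by a single knowing-wh sentence, and we can also tell when the shared language has a finite basis.
For epistemic definitions no algorithm separates them, and even invertibility does not guarantee any common ground.

Theorem~\ref{thm:undec} may be compared with Pawlowski's recent proof that unification in K is undecidable~\cite{Paw}.
There a formula is given and a substitution is sought.
Here the substitutions are given and a formula is sought, which makes our problem a modal analogue of Post's correspondence problem.
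We do not know whether it remains undecidable for a single word, or for invertible dictionaries.

Two restrictions deserve further study.
First, the results of Section~\ref{sec:epi} concern announcement-free sentences.
An epistemic definition can change its truth value under an announcement, so sentences with announcements might reveal which dictionary is in use and compensate for it.
Second, we have treated knowledge only.
Our markers rely on reflexivity and symmetry, and we leave open whether Theorem~\ref{thm:main} holds for belief in multi-agent KD45.

\end{document}
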